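# Efficient Adversarial Contextual Bandits Are Equivalent to Refuting Random Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the regret achievable in polynomial time for contextual bandits with i.i.d. contexts and adaptively chosen costs. Fix a class of $N$ policies, a constant number of actions, an exponent $\alpha\in[1/2,1)$, and a coefficient $B\ge(\log N)^{1-\alpha}$. Regret $\tilde O(BT^\alpha)$ is efficiently achievable if and only if the following offline task is efficiently solvable: given $n$ context–action pairs with random signs, certify that every policy agreeing with $k$ of the pairs has signed sum $\tilde O(Bk^{1-\alpha}n^{2\alpha-1})$. Both reductions are black-box and lose only logarithmic factors. For $K$ actions, we obtain regret $\tilde O(\sqrt{KT\log N})$, with high probability, from an oracle that returns one bit and need never accept anything but pure noise. The best previous square-root bound uses exact optimization and holds in expectation against non-adaptive costs.

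## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, takes one of $K$ actions, and learns the cost of that action alone. Its regret after $T$ rounds is measured against the best of $N$ policies. Exp4 [4] has regret $O(\sqrt{KT\log N})$, but its running time is linear in $N$, and interesting policy classes are exponentially large.

The usual remedy is to assume an oracle that optimizes over the class. For stochastic costs this gave regret $T^{2/3}$ [14] and later the optimal rate [2]. For i.i.d. contexts and adversarial costs, Rakhlin and Sridharan [18] obtained $T^{3/4}$, also allowing multiplicative approximations of the oracle. Syrgkanis, Luo, Krishnamurthy and Schapire [20] reached $O((KT)^{2/3}(\log N)^{1/3})$, and emphasized that they need only the optimal *value*, and no optimal policy. Banihashem et al. [6] improved the dependence on $K$, and Buzaglo and Hazan [7] obtained $T^{2/3}$ without auxiliary context samples. Recently Banihashem and Hajiaghayi [5] achieved expected regret $\tilde O(\sqrt{KT\log N})$ against non-adaptive costs, using an exact value oracle.

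These results give sufficient conditions for efficient learning. The conditions are strong, since computing the optimal value is NP-hard even for simple classes. They leave open the question that the oracles were introduced to address: *for which policy classes, and at which rates, can one learn efficiently?*

The algorithm of [20] suggests where to look. It pads its oracle queries with random signs, and its regret bound is essentially the oracle's value on pure noise. One may ask whether it is enough to *recognize* that this value is small. That task is known as refutation.

In this paper we show that a suitable form of refutation is both sufficient and necessary. A $(B,\alpha)$-refuter reads $n$ signed context–action pairs and returns one bit. It must reject if some policy agrees with $k$ pairs whose signs sum to more than $Bk^{1-\alpha}n^{2\alpha-1}$. It must usually accept when the signs are uniformly random. We prove two reductions.

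- A $(B,\alpha)$-refuter yields regret $O(B(KT)^\alpha\log^2T)$, with high probability, against adaptive adversaries (Theorem 4).
- A learner with regret $BT^\alpha$, even if only against each fixed policy with probability $1/2$, yields an $(O(B\log^2 n),\alpha)$-refuter (Theorem 6).

Thus, for constant $K$, the best polynomial-time regret of every policy class is determined by a static decision problem that involves no exploration and no interaction. An exact value oracle gives a refuter with $\alpha=1/2$. A value oracle with additive error of order $\sqrt{n\log N}$ gives $\alpha=2/3$, and recovers the bound of [20] up to logarithms. With full information the same equivalence holds with $k$ replaced by $n$ (Theorem 8). The computational cost of bandit feedback is therefore the cost of making a certificate sensitive to $k$.

For batch learning, the link with refutation underlies the hardness results of Daniely, Linial and Shalev-Shwartz [10]. Vadhan [22] and Kothari and Livni [13] turned it into an equivalence up to polynomial factors. For example, [13] converts an $m$-sample refuter into a learner using $O(m^3/\epsilon^2)$ samples. Such a loss cannot distinguish $\sqrt T$ from $T^{2/3}$. Our refuters are stronger than those of [13]: they are *semirandom*, with arbitrary points and random signs, as in work on constraint satisfaction [11, 1].

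Our algorithm forecasts costs so that the forecast errors look like noise to the refuter. This uses defensive forecasting [19, 23], random playout [9, 18], and the indistinguishability view of loss minimization [12]. The main difficulty is that square-root regret requires exploration rates that depend on the context and change over time, whereas random playout requires a future that can be simulated. We make the rates monotone and pay for them with negative regret, an idea from [3]. A dyadic decomposition then splits the data into streams with fixed distributions. This is carried out in Sections 3 and 4.

The converse, in Section 5, has a different obstacle. To detect a policy that agrees with few pairs, a learner must run for far more than $n$ rounds, so it could simply memorize the signs. We let it collect each sign at most once. Low regret then certifies the uncollected part of the list, and we recurse on the collected part, which is at most half as large.

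## 2 Model and Preliminaries

**Basic notation.** We write $[K]=\{1,\dots,K\}$, with $K\ge2$, and use $\circ$ for concatenation of lists. A *pair* is $z=(x,a)$, with $x$ a context and $a\in[K]$. For a policy $\pi$, put $\pi[z]=\mathbf 1\{\pi(x)=a\}$. The class $\Pi$ has $N$ policies. Throughout, $\alpha\in[1/2,1)$ and $B\ge1$.

**Contextual bandits.** In round $t$ the adversary chooses a function $c_t$ from pairs to $[0,1]$, possibly depending on the entire past. A context $x_t$ is drawn independently from a distribution $D$. The learner sees $x_t$, plays $a_t$, and observes $c_t(x_t,a_t)$. Define

$$\mathrm{Reg}(\pi)=\sum_{t=1}^T\big(c_t(x_t,a_t)-c_t(x_t,\pi(x_t))\big),\qquad \mathrm{Reg}=\max_{\pi\in\Pi}\mathrm{Reg}(\pi).$$

As in [18, 20, 5], the learner may draw additional samples from $D$. It knows $T$ and must work for every $D$. We write $\mathrm E_x$ for expectation over a fresh $x\sim D$.

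**Refutation oracle.** For a signed list $S=((z_i,\sigma_i))_{i\le n}$ with $\sigma_i\in\{\pm1\}$, let

$$\mathrm{cor}_\pi(S)=\sum_i\sigma_i\,\pi[z_i],\qquad k_\pi(S)=\sum_i\pi[z_i].$$

Pairs may repeat. The list is *$(B,\alpha)$-balanced* if

$$\mathrm{cor}_\pi(S)\le B\,k_\pi(S)^{1-\alpha}\,n^{2\alpha-1}\qquad\text{for all }\pi\in\Pi .$$

**Definition.** A *$(B,\alpha)$-refuter with error $\zeta$* is a randomized algorithm that accepts or rejects a signed list and has two properties.

- *Soundness:* it rejects each unbalanced list with probability at least $1-\zeta$.
- *Completeness:* for all $z_1,\dots,z_n$, if the signs are independent and uniform, it accepts with probability at least $1-\zeta$.

We require this only for lists up to a given length, on which $B$ may depend. The refuter keeps no state between calls. It may reject a balanced list, and its answer may change arbitrarily when one sign is flipped. Constant error suffices, by the next lemma, which is proved in the appendix.

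**Lemma 1.** *A $(B,\alpha)$-refuter with error $1/3$ yields, with $O(\log(2/\zeta))$ calls, a $(B',\alpha)$-refuter with error $\zeta$, where $B'=O(B\log^{3/2}(2/\zeta))$.*

**Concentration.** Let $y_1,\dots,y_T\in[-1,1]$ be adapted, and let $\mathrm E_t$ denote expectation given the past. For fixed $\ell>0$ and $\lambda\in(0,1]$, each of the following holds with probability at least $1-e^{-\ell}$:

$$\sum_t y_t\le\sum_t\mathrm E_ty_t+\sqrt{2T\ell},\tag{1}$$

$$\sum_t\mathrm E_ty_t\le\sum_ty_t+\lambda\sum_t\mathrm E_ty_t^2+\ell/\lambda,\tag{2}$$

$$\sum_ty_t\le2\sum_t\mathrm E_ty_t+\ell\qquad\text{(if all }y_t\ge0).\tag{3}$$

The first is the Azuma–Hoeffding inequality. The others follow from Markov's inequality for exponential supermartingales, using $e^u\le1+u+u^2$ on $[-1,1]$ and $e^u\le1+2u$ on $[0,1]$.

## 3 From Refutation to Low Regret

Padding with zero costs, assume that $T\ge2$ is a power of two. For $\delta\in(0,1)$ set

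$$H=1+\log_2T,\qquad \ell=\ln\frac{8NH}{\delta},\qquad \Lambda=4HB(KT)^\alpha,\qquad \gamma_j=\frac{2^{-j}}K .$$

Assume $B\ge\ell^{1-\alpha}$. We will prove regret at most $8H\Lambda$, so we may also assume $\Lambda\le T$. These assumptions imply $\ell\le KT$, and hence

$$4H\sqrt{\ell KT}\le\Lambda\le T.\tag{4}$$

In each round the algorithm defines a forecast $f_t(z)\in\{0,1\}$ for *every* pair $z$. We first explain how forecasts determine actions, and then how they are chosen. Section 4 shows how to evaluate all these functions efficiently.

**Acting on forecasts.** We run a separate rule at each context and average its guarantee over $D$. Per-context arguments of this kind appear in [17, 8]. Fix $x$ and suppress it from the notation. Let $p_1$ be uniform on $[K]$, and let $p_{t+1}$ be the Euclidean projection of $p_t-\sqrt{2/(KT)}\,f_t$ onto the simplex.

Each action $a$ has a *level* $j_t(a)$ and a counter, both initially zero. After round $t$, add $f_t(a)-\langle p_t,f_t\rangle$ to the counter. If it is now at least $\Lambda2^{j_t(a)}$, increase the level by one and reset the counter to zero. The action distribution is

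$$q_t(a)=\gamma_{j_t(a)}+\Big(1-\sum_{a'}\gamma_{j_t(a')}\Big)p_t(a).$$

An action is thus explored less only after the learner has built up a lead over it.

**Lemma 2.** *For any forecasts, every level reached satisfies $2^j\le2T/\Lambda$, and for every $a$,*

$$\sum_t\big(\langle q_t,f_t\rangle-f_t(a)\big)\le\sqrt{2KT}+(2H+1)\Lambda-\Lambda2^{j_T(a)}.$$

*Proof.* A counter grows by at most one per round, so reaching level $j$ takes at least $\Lambda(2^j-1)$ rounds. This gives the first claim. In particular there are at most $H$ levels.

Projected gradient descent with our step size has regret at most $\sqrt{2KT}$ on every interval of rounds [24]. Apply this to the rounds that $a$ spends at its final level. Each earlier level $j$ contributes at most $-\Lambda2^j$. Therefore

$$\sum_t\big(\langle p_t,f_t\rangle-f_t(a)\big)\le\sqrt{2KT}-\Lambda(2^{j_T(a)}-1).$$

Finally, $\langle q_t-p_t,f_t\rangle=\sum_{a'}\gamma_{j_t(a')}(f_t(a')-\langle p_t,f_t\rangle)$. Summed over time, each action contributes at most $\gamma_j(\Lambda2^j+1)\le2\Lambda/K$ at level $j$. The total is at most $2H\Lambda$. ∎

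From now on $j$ ranges over the nonnegative integers with $2^j\le2T/\Lambda$, and we regard $j_t$ and $q_t$ as functions of pairs.

**Buckets.** Let $e_j(z)$ be the first round in which $j_t(z)\ge j$, or $\infty$ if there is none. A *bucket* $b=(j,I)$ consists of a level and a dyadic interval $I\subseteq[T]$. There are at most $2TH$ buckets. The *region* of a bucket is

$$Z_{j,I}=\{z:\ I\text{ is a maximal dyadic subinterval of }[e_j(z),T]\}.$$

The maximal dyadic subintervals of a suffix of $[T]$ partition it and have distinct lengths. This gives three properties.

- **(P1)** The region $Z_{j,I}$ is determined by the forecasts made before $I$ begins.
- **(P2)** If $j_t(z)\ge j$, exactly one $I\ni t$ has $z\in Z_{j,I}$. Otherwise none does.
- **(P3)** For fixed $j$, a pair $z$ lies in at most $H$ regions, and in none unless $j_T(z)\ge j$.

In round $t$ the learner draws $u_t$ uniformly from $[K]$ and $v_t$ uniformly from $[0,1]$. Put $z_t=(x_t,u_t)$. Bucket $(j,I)$ *receives* round $t$ if

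$$t\in I,\qquad z_t\in Z_{j,I},\qquad v_t\le2^{-j}.$$

Each bucket $b$ keeps a signed list $S_b$ of the pairs it has received. By (P1), once $I$ begins, the future arrivals of the bucket can be simulated.

**Choosing forecasts.** A *playout* at time $t$ consists of fresh copies of $(x_s,u_s,v_s)$ for all $s>t$, a uniform sign for each such $s$, and coins for the refuter. Let $U_b$ be the signed list that bucket $b$ would receive from the playout. Let $F$ be the indicator that the refuter, using these coins, rejects.

For a pair $z$, let $b=(j_t(z),I)$ be the bucket given by (P2). With $S_b$ as it stands before round $t$, define

$$g_t(z)=\tfrac12\,\mathrm E_{\rm playout}\Big[F\big(S_b\circ(z,+1)\circ U_b\big)-F\big(S_b\circ(z,-1)\circ U_b\big)\Big].$$

Let $\hat g_t(z)$ be the corresponding empirical average over $m=\lceil(8T/\delta)^2\rceil$ independent playouts. The same playouts are used for all $z$. Put $\beta=\sqrt{\ell/T}$, which is at most $1/2$ by (4).

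> **Algorithm 1: Contextual bandits from a refuter**
>
> Start with empty lists and $\Psi_0=\delta/8$. For $t=1,\dots,T$:
>
> 1. Draw $m$ playouts and define $f_t(z)=\mathbf 1\{\gamma_{j_t(z)}\,\hat g_t(z)<\beta\,\Psi_{t-1}\,q_t(z)\}$.
> 2. Observe $x_t$ and draw $u_t,v_t$. If $v_t\le2^{-j_t(z_t)}$, play $a_t=u_t$. Otherwise draw $a_t$ from $p_t(x_t,\cdot)$.
> 3. Append $z_t$, with a random sign, to each bucket $(j,I)$ that receives round $t$. If $j=j_t(z_t)$, the sign has mean $f_t(z_t)-c_t(z_t)$. If $j<j_t(z_t)$, it is uniform.
> 4. Set $\Psi_t=\Psi_{t-1}\big(1+\beta\,(c_t-f_t)(x_t,a_t)\big)$.

The action $a_t$ has distribution $q_t(x_t,\cdot)$. Step 3 uses $c_t(z_t)$ only when $u_t$ was played, so bandit feedback suffices. Below, $\mathrm E_t$ conditions on everything fixed before $x_t$ is drawn, including $f_t$ and $c_t$.

**Lemma 3.** *Suppose the refuter has error $\zeta\le\delta/(32TH)$. With probability at least $1-\delta/2$, every final list $S_b$ is balanced and*

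$$\sum_t(c_t-f_t)(x_t,a_t)\le2\sqrt{\ell T}.\tag{5}$$

*Proof.* For $b=(j,I)$, put $\Phi_{b,t}=\zeta$ when $t<\min I$. For $t\ge\min I$, let $\Phi_{b,t}$ be the probability that the refuter rejects the list held after round $t$, extended by a fresh playout. Define $V_t=\Psi_t+\sum_b\Phi_{b,t}\ge0$.

Only buckets with $t\in I$ change in round $t$. Suppose first that all signs in that round were uniform. For such a bucket, the round would then be distributed exactly as a playout round. The conditional mean of $\Phi_{b,t}$ would equal $\Phi_{b,t-1}$ if $t>\min I$. If $t=\min I$, it would be at most $\zeta=\Phi_{b,t-1}$, by (P1) and completeness.

In the actual round, given $x_t=x$, the pair $z=(x,a)$ enters the bucket at its own level with probability $\gamma_{j_t(z)}$. Giving its sign mean $(f_t-c_t)(z)$ changes that bucket's rejection probability by $(f_t-c_t)(z)\,g_t(z)$. Including the change in $\Psi$, we obtain

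$$\mathrm E_tV_t-V_{t-1}\le\mathrm E_x\sum_a\big(\gamma_{j_t(z)}g_t(z)-\beta\Psi_{t-1}q_t(z)\big)\,(f_t-c_t)(z).$$

With $\hat g_t$ in place of $g_t$, every summand is nonpositive, by the choice of $f_t$ and because $c_t\in[0,1]$. So the right side is at most

$$\mathrm E_x\sum_a\gamma_{j_t(z)}\,|g_t(z)-\hat g_t(z)|.$$

This bound does not involve $c_t$, and its expectation over the playouts is at most $1/(2\sqrt m)$. Hence

$$\mathrm EV_T\le\frac\delta8+2TH\zeta+\frac T{2\sqrt m}\le\frac\delta4 .$$

With probability at least $1-\delta/2$ we therefore have $V_T<1/2$. An unbalanced list would have $\Phi_{b,T}\ge1-\zeta>1/2$, so all lists are then balanced. Also $\Psi_T\le1$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, this gives

$$\beta\sum_t(c_t-f_t)(x_t,a_t)-\beta^2T\le\ln(8/\delta)\le\ell,$$

which implies (5). ∎

**Theorem 4.** *Let $B\ge\ell^{1-\alpha}$. Given a $(B,\alpha)$-refuter with error at most $\delta/(32TH)$ on lists of length at most $T$, Algorithm 1 satisfies*

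$$\mathrm{Reg}\le32H^2B(KT)^\alpha$$

*with probability at least $1-\delta$, for every $D$ and every adaptive adversary.*

*Proof.* We work on the event of Lemma 3. Fix $\pi$, write $z^\pi=(x,\pi(x))$, and define

$$\mu_j=\Pr_x[j_T(z^\pi)\ge j],\qquad \mathrm{Err}_j=\sum_t\mathrm E_x\big[\mathbf 1\{j_t(z^\pi)=j\}\,(f_t-c_t)(z^\pi)\big].$$

**Reduction to forecast errors.** We have

$$\mathrm{Reg}(\pi)=\sum_t(c_t-f_t)(x_t,a_t)+\sum_t\big(f_t(x_t,a_t)-c_t(x_t,\pi(x_t))\big).$$

Apply (5) to the first sum and (1) to the second. This gives

$$\mathrm{Reg}(\pi)\le4\sqrt{\ell T}+\mathrm E_x\sum_t\big(\langle q_t(x,\cdot),f_t(x,\cdot)\rangle-f_t(z^\pi)\big)+\sum_j\mathrm{Err}_j .$$

Note that $\sum_j2^j\mu_j\le2\,\mathrm E_x2^{j_T(z^\pi)}$. Lemma 2 and (4) now give

$$\mathrm{Reg}(\pi)\le(2H+3)\Lambda+\sum_j\Big(\mathrm{Err}_j-\tfrac12\Lambda2^j\mu_j\Big).\tag{6}$$

We show that each summand is at most $4\Lambda$.

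**From forecast errors to signed lists.** Let $Y_j=\sum_I\mathrm{cor}_\pi(S_{j,I})$. By (P2), each round contributes some $y_t\in\{0,\pm1\}$ to $Y_j$, where

$$\sum_t\mathrm E_ty_t=\gamma_j\mathrm{Err}_j,\qquad \mathrm E_ty_t^2=\gamma_j\Pr_x[j_t(z^\pi)\ge j]\le\gamma_j\mu_j.$$

Inequality (2), with $\lambda=\Lambda2^j/(4T)\le1/2$, yields

$$\mathrm{Err}_j\le\frac{Y_j}{\gamma_j}+\frac14\Lambda2^j\mu_j+\frac{4\ell KT}\Lambda.\tag{7}$$

**Summing the certificates.** Set

$$\theta_1=\frac{\Lambda2^j}{8HT},\qquad\theta_2=\frac\Lambda{HKT},\qquad\theta_3=\frac\Lambda{HK2^j}.$$

Then $(\theta_1\theta_3)^{1-\alpha}\theta_2^{2\alpha-1}=4B\cdot8^{\alpha-1}\ge B$. Consider a list $S_{j,I}$ of length $n$, and put $k=k_\pi(S_{j,I})$ and $h=T/|I|\ge1$. Since the list is balanced, the weighted AM–GM inequality gives

$$\mathrm{cor}_\pi(S_{j,I})\le(h\theta_1k)^{1-\alpha}(\theta_3/h)^{1-\alpha}(h\theta_2n)^{2\alpha-1}\le h\theta_1k+h\theta_2n+\theta_3/h.$$

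It follows that, summing over the entries of the list,

$$\mathrm{cor}_\pi(S_{j,I})\le\frac{\theta_3}h+\sum_{z\text{ in }S_{j,I}}\min\{1,\ h(\theta_1\pi[z]+\theta_2)\}.\tag{8}$$

Indeed, if $h(\theta_1+\theta_2)\le1$, the truncation has no effect. Otherwise the sum is at least $k$, and $k\ge\mathrm{cor}_\pi(S_{j,I})$.

Now sum (8) over $I$. The first terms add up to $H\theta_3$, because $\sum_I|I|=HT$. The remaining terms contribute one variable in $[0,1]$ per round. By (P1) and (P3), the conditional means of these variables add up to at most

$$\sum_I|I|\,\gamma_j\,\frac T{|I|}\;\mathrm E_x\sum_a\mathbf 1\{(x,a)\in Z_{j,I}\}\big(\theta_1\pi[x,a]+\theta_2\big)\le\gamma_jTH(\theta_1\mu_j+K\theta_2).$$

By (3) and $2^j\le2T/\Lambda$,

$$\frac{Y_j}{\gamma_j}\le\frac{H\theta_3+\ell}{\gamma_j}+2TH(\theta_1\mu_j+K\theta_2)\le\frac14\Lambda2^j\mu_j+3\Lambda+\frac{2\ell KT}\Lambda .$$

**Regret bound.** Combining this with (7) and (4) gives $\mathrm{Err}_j\le\frac12\Lambda2^j\mu_j+4\Lambda$. By (6),

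$$\mathrm{Reg}(\pi)\le(6H+3)\Lambda\le8H\Lambda.$$

We used at most $2H+1$ concentration inequalities per policy. Their total failure probability is at most $N(2H+1)e^{-\ell}\le\delta/2$. ∎

The size of the class enters only through the last union bound. For regret against a single fixed policy one may put $N=1$ in the definition of $\ell$, even if $\Pi$ is infinite.

## 4 Computational Efficiency

Algorithm 1 is defined at all contexts, but it is evaluated at only polynomially many. As in the implementation of [5], we store random draws and replay them on demand.

**Lemma 5.** *Algorithm 1 can be implemented with $O(KT^7/\delta^4)$ refuter calls, each on a list of length at most $T$, and with $\mathrm{poly}(K,T,1/\delta)$ context samples and arithmetic operations.*

*Proof.* For each round $s$, store $\Psi_{s-1}$ and the refuter's coins. Also store the lists $S_b$ and the $m$ playout lists $U_b$ of every bucket whose interval contains $s$.

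Given any context $x$, these records let us compute $p_s$, $j_s$ and $f_s$ at $x$ for $s=1,2,\dots$ in order. The levels computed so far identify the bucket of each pair $(x,a)$, and $f_s(x,\cdot)$ then takes $2Km$ calls. A full replay takes at most $2KmT$ calls. It triggers no other replay, because the lists $U_b$ are already stored.

To create the record for round $t$, we must decide which playout pairs lie in which current regions. By (P1) this depends only on earlier forecasts, so one replay at each of at most $mT$ playout contexts suffices. One further replay handles $x_t$. The total number of calls is at most $T(mT+1)\cdot2KmT$. ∎

We give three ways to obtain a refuter. In each, $\zeta=\delta/(32TH)$, and we write $d=\ln(NT/\zeta)$.

**Value oracles and relaxations.** A value oracle computes

$$V_\lambda=\max_{\pi\in\Pi}\sum_i(\sigma_i-\lambda)\,\pi[z_i].$$

On random signs this is an offset Rademacher process [16]. Accept if $V_\lambda\le d/\lambda$ for every $\lambda=\sqrt{d/k}$ with $k\in[n]$. Acceptance implies $\mathrm{cor}_\pi\le2\sqrt{dk_\pi}$ for all $\pi$. Since $\mathrm Ee^{\lambda(\sigma_i-\lambda)}\le1$, random signs fail each test with probability at most $Ne^{-d}$. This is a $(2\sqrt d,1/2)$-refuter, so

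$$\mathrm{Reg}=O\Big(\sqrt{KT\log(NT/\delta)}\,\log^2T\Big)$$

with probability $1-\delta$ against adaptive adversaries. The same test works with any computable upper bound on $V_\lambda$, such as a convex relaxation, after increasing $d$ until random signs pass. The quality of the bound on other inputs is irrelevant.

**Additive error.** Suppose a fixed algorithm estimates $\max_\pi\mathrm{cor}_\pi$ to within $\sqrt{dn}$. Accept if the estimate is at most $3\sqrt{dn}$. Random signs pass by Hoeffding's inequality. Acceptance implies

$$\mathrm{cor}_\pi\le\min\{k_\pi,\,4\sqrt{dn}\}\le(16\,d\,k_\pi n)^{1/3}.$$

This is a $((16d)^{1/3},2/3)$-refuter. The rate $\tilde O((KT)^{2/3}(\log N)^{1/3})$ of [20] therefore survives oracle errors as large as the statistical fluctuations.

**A class whose value oracle is NP-hard.** Let contexts be edges $\{u,v\}$ on $M$ vertices and let actions be $\pm1$. For $y\in\{\pm1\}^M$, let $\pi_y(\{u,v\})=y_uy_v$. A value oracle for this class solves Max-Cut.

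For $z=(\{u,v\},a)$, put $A_z=\frac14(e_u+ae_v)(e_u+ae_v)^\top$, where $e_u$ is a standard basis vector. Then $\pi_y[z]=y^\top A_zy$. For $k\in[n]$, define

$$P=\sum_iA_{z_i}+\frac kM\,\mathrm{Id},\qquad \tilde A_i=P^{-1/2}A_{z_i}P^{-1/2}.$$

We have $\|\tilde A_i\|\le M/(2k)$ and $\sum_i\tilde A_i\preceq\mathrm{Id}$, so $\|\sum_i\tilde A_i^2\|\le M/(2k)$. The matrix Rademacher inequality [21] states that

$$\Pr\Big[\lambda_{\max}\Big(\sum_i\sigma_i\tilde A_i\Big)>s\Big]\le M\exp\Big(-\frac{s^2}{2\|\sum_i\tilde A_i^2\|}\Big).$$

With $L=\ln(MT/\zeta)$, accept if this eigenvalue is at most $\sqrt{ML/k}$ for every $k$. Random signs pass with probability at least $1-\zeta$. A policy with $k_{\pi_y}=k$ has $y^\top Py=2k$, so acceptance gives $\mathrm{cor}_{\pi_y}\le2\sqrt{MLk}$. Theorem 4 yields regret $\tilde O(\sqrt{MT})$ in polynomial time.

## 5 From Low Regret to Refutation

Call $\mathcal L$ a *$(B,\alpha)$-learner* for horizon $T$ if, for every finitely supported $D$, every adaptive adversary and every fixed $\pi\in\Pi$,

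$$\Pr[\mathrm{Reg}(\pi)\le BT^\alpha]\ge\tfrac12 .$$

The learner may even be given an explicit description of $D$. We turn such a learner into a refuter. The input is a list with pairs $z_i=(\bar x_i,\bar a_i)$ and signs $\sigma_i$, for $i\in[n]$.

**The collection game.** The game has weights $w\in[0,1]^n$ with sum $W$, signs $\xi\in\{\pm1\}^n$, a fee $\lambda\in[0,1]$, and a horizon $T$. Initially every index is *open*.

In round $t$, draw $i_t$ with probabilities $w_i/W$ and show the context $\bar x_{i_t}$ to a run of $\mathcal L$. If $i_t$ is open, action $\bar a_{i_t}$ costs $\frac12-\frac14(\xi_{i_t}-\lambda)$. Every other cost is $\frac12$. If $i_t$ is open and the learner plays $\bar a_{i_t}$, the index is *collected* and ceases to be open. The game stops after $T$ rounds or after $\lfloor W/2\rfloor$ collections, whichever comes first.

Let $\tau\ge1$ be the number of rounds played. Let $O_t$ be the set of open indices at the start of round $t$, and let $G$ be the sum of $\xi_i$ over the collected indices.

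This is a valid bandit instance. Its contexts are i.i.d. and its costs lie in $[0,1]$. If several indices share a context, the adversary selects one for each context, from the conditional distribution, before the round begins. After round $\tau$ it sets all costs to $\frac12$, which leaves the regret unchanged.

**Refreshing the signs.** We will recurse on the collected indices. The collected set may itself reveal signs, so we cannot reuse the signs shown to the learner. We instead split each sign into two that are independent on random input, in the spirit of data fission [15]. Put $r=1+\lceil\log_2n\rceil$.

> **Algorithm 2: One trial of the refuter, with guess $k\in[n]$**
>
> Start with $w=(1,\dots,1)$ and the input signs $\sigma$. Repeat the following stage.
>
> 1. Let $W=\sum_iw_i$. If $W<1$, accept. Otherwise set
> $$\kappa=\min\{k,W\},\qquad T=\lceil W^2/\kappa\rceil,\qquad R=BT^\alpha,\qquad\lambda=40R/W.$$
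> If $\lambda>1$, accept.
> 2. Independently for each $i$, draw a uniform sign $\epsilon_i$. Set $(\xi_i,\sigma_i')=(\sigma_i,\epsilon_i)$ with probability $1/r$, and $(\xi_i,\sigma_i')=(\epsilon_i,\sigma_i)$ otherwise.
> 3. Play the collection game with a fresh run of $\mathcal L$. If $G>R$, reject.
> 4. Replace $\sigma$ by $\sigma'$, and replace each $w_i$ by $w_i'=w_i\cdot|\{t\le\tau:i\notin O_t\}|/\tau$.

Only collected indices retain positive weight, so each stage at least halves $W$. A game is played only if $W\ge40$. Hence a trial plays at most $r-1$ games, and their horizons satisfy $W\le T\le n^2$.

The refuter runs $\lceil4^r\ln(1/\zeta)\rceil$ independent trials for each $k\in[n]$, all starting from the input list. It rejects if any trial rejects.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $L=C\ln(2n/\zeta)$ and $B\ge L^{1-\alpha}$. If $\mathcal L$ is a $(B,\alpha)$-learner for all horizons up to $n^2$, then the procedure above is a $(700r^2B,\alpha)$-refuter with error $\zeta$ on lists of length $n$. It runs $\mathcal L$ at most $O(rn^3\log(2/\zeta))$ times.*

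*Proof.* We check the two properties in turn.

**Completeness.** Suppose that at the start of a stage $\sigma$ is uniform and independent of the weights and of all earlier games. Then $(\xi,\sigma')$ is uniform on $\{\pm1\}^{2n}$. The game uses only $\xi$, so the same hypothesis holds at the next stage.

The learner decides to collect an index before seeing its sign. Thus $G$ is the value of a simple random walk stopped after at most $W/2$ steps. When a game is played we have $R\le W\le T$. Together with $B\ge L^{1-\alpha}$, this gives $L\le T$ and then $R\ge\sqrt{LT}$. Hoeffding's maximal inequality yields

$$\Pr[G>R]\le e^{-R^2/W}\le e^{-L}.$$

Since $4^r\le16n^2$, there are $O(rn^3\log(2/\zeta))$ games. For large enough $C$, a union bound proves completeness.

**Soundness.** Suppose some $\pi$ has $\mathrm{cor}_\pi>700r^2\Theta$, where

$$k=k_\pi\ge1,\qquad\Theta=Bk^{1-\alpha}n^{2\alpha-1}\ge\sqrt k .$$

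It suffices to show that one trial with this $k$ rejects with probability at least $4^{-r}$. At the start of a stage put

$$\omega_i=w_i\,\pi[z_i],\qquad A=\sum_i\omega_i\sigma_i .$$

Initially $A=\mathrm{cor}_\pi$. At every stage, $\sum_i\omega_i\le\min\{k,W\}$ and $\sum_i\omega_i^2\le k$. Whenever $W\ge1$ we have $T\le2W^2/\kappa$, so

$$\lambda\kappa\le80B\kappa^{1-\alpha}W^{2\alpha-1}\le80\Theta.\tag{9}$$

If the trial accepts, then either $A\le W<1$, or $\lambda>1$ and $A\le\kappa<\lambda\kappa$. In both cases $A\le80\Theta$. We show that, with probability at least $4^{-r}$, the value $A$ cannot fall that far without a rejection.

**Good stages.** Condition on the state at the start of a stage in which a game is played. Let

$$X=\sum_{t\le\tau}\mathbf 1\{i_t\in O_t\}\,\pi[z_{i_t}](\xi_{i_t}-\lambda),\qquad \bar X=\frac1W\sum_{t\le\tau}\sum_{i\in O_t}\omega_i(\xi_i-\lambda).$$

Call the stage *good* if all of the following hold:

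- (a) $\mathrm{Reg}(\pi)\le R$;
- (b) $\bar X\le X+8\sqrt T$;
- (c) $\big|\sum_i\omega_i(\xi_i-\sigma_i/r)\big|\le4\sqrt k$;
- (d) $\big|\sum_{i\notin O_t}\omega_i(\xi_i-\sigma_i/r)\big|\le4\sqrt k$ for all $t\le\tau$;
- (e) $\big|\sum_{i\notin O_t}\omega_i\big(\sigma_i'-(1-1/r)\sigma_i\big)\big|\le4\sqrt k$ for all $t\le\tau$.

Event (a) has probability at least $1/2$. Given $\xi$, the difference $X-\bar X$ is a stopped martingale with variance at most $4T$. The sum in (c) has mean zero and variance at most $k$.

For (d) and (e), reveal $(\xi_i,\sigma_i')$ only when $i$ is collected. Until then it has no effect on the game, so it keeps its original distribution. The two sums are therefore martingales in $t$, each with total variance at most $k$.

By the inequalities of Chebyshev and Doob, each of (b)–(e) fails with probability at most $1/16$. So each stage is good with conditional probability at least $1/4$. With probability at least $4^{-r}$, all stages played in the trial are good.

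**Progress in a good stage.** Consider a good stage that does not reject, and let $M$ be the number of indices collected. By the definition of the costs,

$$4\,\mathrm{Reg}(\pi)=X-(G-\lambda M).$$

Using (a), (b), $G\le R$ and $\sqrt T\le R$, we get $\bar X\le13R-\lambda M$.

If $\tau<T$, then $M=\lfloor W/2\rfloor\ge W/3$, so $\lambda M>13R$ and $\bar X<0$. If $\tau=T$, then $\bar X/\tau\le13R/T$. In either case,

$$\frac1\tau\sum_{t\le\tau}\sum_{i\in O_t}\omega_i(\xi_i-\lambda)=\frac{W\bar X}\tau\le\frac{13RW}T\le\frac{13R\kappa}W\le\lambda\kappa .$$

Adding back the fees and using (9),

$$\frac1\tau\sum_{t\le\tau}\sum_{i\in O_t}\omega_i\xi_i\le2\lambda\kappa\le160\Theta.\tag{10}$$

By (c) and (d), replacing $\xi_i$ with $\sigma_i/r$ changes each inner sum by at most $8\sqrt k\le8\Theta$. Therefore

$$\frac1\tau\sum_{t\le\tau}\sum_{i\in O_t}\omega_i\sigma_i\le168r\Theta .$$

Combining this with (e), the value of $A$ at the next stage satisfies

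$$A'=\frac1\tau\sum_{t\le\tau}\sum_{i\notin O_t}\omega_i\sigma_i'\ \ge\ \Big(1-\frac1r\Big)(A-168r\Theta)-4\Theta\ \ge\ \Big(1-\frac1r\Big)A-172r\Theta .$$

**Conclusion.** Suppose that all stages are good and none rejects. There are at most $r-1$ games, and $(1-1/r)^{r-1}\ge1/e$. The final value of $A$ is therefore greater than

$$(700/e-172)\,r^2\Theta>80\Theta .$$

This contradicts acceptance. So the trial rejects whenever all its stages are good. ∎

To state the equivalence, consider a family of classes indexed by a size parameter $s$, with $K$ constant. "Efficient" means time polynomial in $s$ and in $T$ or $n$, and $\tilde O$ hides polylogarithmic factors in these quantities.

**Corollary 7.** *Fix $\alpha\in[1/2,1)$ and a known $B=B(s)\ge\max\{1,(\log N)^{1-\alpha}\}$. The following are equivalent.*

1. *There is an efficient $(\tilde O(B),\alpha)$-refuter with error $1/3$.*
2. *There is an efficient bandit algorithm with $\mathrm{Reg}\le\tilde O(BT^\alpha)$ with probability at least $1-1/T$, for every $D$ and every adaptive adversary.*
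3. *There is an efficient $(\tilde O(B),\alpha)$-learner.*

*Proof.* Lemma 1, Theorem 4 and Lemma 5 show that 1 implies 2. Statement 2 implies 3 directly, and Theorem 6 shows that 3 implies 1. In each application, increasing $B$ by a logarithmic factor meets the lower bound required of it. ∎

### 5.1 Full information

Suppose now that the learner observes the whole vector $c_t(x_t,\cdot)$. Define a *global* $(B,\alpha)$-refuter by replacing the balance condition with $\mathrm{cor}_\pi(S)\le Bn^\alpha$ for all $\pi$.

**Theorem 8.** *Under the conditions on $B$ and $\zeta$ in Theorem 4, a global $(B,\alpha)$-refuter yields full-information regret $O(KBT^\alpha)$ with probability $1-\delta$. Under the conditions of Theorem 6, a full-information $(B,\alpha)$-learner yields a global $(700r^2B,\alpha)$-refuter with error $\zeta$. Both reductions have polynomial overhead.*

*Proof.* For the first claim, we may assume $KBT^\alpha\le T/2$. Then $\ell\le T$ and $K\sqrt{\ell T}\le KBT^\alpha\le T/2$. Run Algorithm 1 with all levels frozen at zero, and play from $q_t=p_t$. Step 3 can be carried out because $c_t(z_t)$ is always visible. Only the bucket $(0,[T])$ receives pairs.

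The proof of Lemma 3 is unchanged, and gives (5) and $Y_0\le BT^\alpha$. Inequality (2), with $\lambda=\sqrt{K\ell/T}$, gives $\mathrm{Err}_0\le KBT^\alpha+2\sqrt{K\ell T}$. The first step of the proof of Theorem 4 then gives

$$\mathrm{Reg}(\pi)\le4\sqrt{\ell T}+\sqrt{2KT}+\mathrm{Err}_0=O(KBT^\alpha).$$

For the second claim, modify Algorithm 2 as follows. Accept when $W<2$. Otherwise use $\lambda=0$, $T=\lfloor W/2\rfloor$ and $R=BT^\alpha$, and play all $T$ rounds. An index now ceases to be open as soon as it is drawn. Its sign contributes to $G$ only if the learner plays $\bar a_i$ on that first draw. Each stage still at least halves $W$.

On random signs, $G\le T\le R$ if $T\le L$, and otherwise $\Pr[G>R]\le e^{-R^2/(2T)}\le e^{-L/2}$. This proves completeness for large enough $C$.

For soundness, put $k=n$ and $\Theta=Bn^\alpha$, and reveal $(\xi_i,\sigma_i')$ when $i$ is first drawn. The bounds on (a)–(e) hold as before. The left side of (10) is at most $13RW/T\le52\Theta$, and acceptance implies $A<2\le80\Theta$. The rest of the proof is unchanged. ∎

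## 6 Discussion

For a constant number of actions, polynomial-time regret in contextual bandits with i.i.d. contexts and adaptive costs is governed by one offline question: how small a correlation with random signs can be efficiently certified? Any method of certification, whether or not it optimizes anything, gives a bandit algorithm. Conversely, a lower bound for refutation gives a regret lower bound with the matching exponent, and requires no reasoning about exploration.

Several questions remain. The two reductions differ by a factor $K^\alpha$. At $\alpha=1/2$ this gap cannot be closed in general: the constant policies have a refuter with polylogarithmic $B$, yet force regret $\Omega(\sqrt{KT})$ [4]. A finer notion of refutation might capture the dependence on $K$ class by class. Our converse uses an adaptive adversary, and we do not know whether non-adaptive costs are strictly easier. Finally, Algorithm 1 needs auxiliary context samples, and its running time is a large polynomial. It would be valuable to remove the first requirement and reduce the second.

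## References

[1] J. Abascal, V. Guruswami, P. Kothari. Strongly refuting all semi-random Boolean CSPs. SODA, 2021.

[2] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.

[3] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[5] K. Banihashem, M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.

[6] K. Banihashem, M. Hajiaghayi, S. Shin, M. Springer. An improved relaxation for oracle-efficient adversarial contextual bandits. NeurIPS, 2023.

[7] G. Buzaglo, E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

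[8] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, P. Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

[9] N. Cesa-Bianchi, O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.

[10] A. Daniely, N. Linial, S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC, 2014.

[11] U. Feige. Refuting smoothed 3CNF formulas. FOCS, 2007.

[12] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[13] P. Kothari, R. Livni. Agnostic learning by refuting. ITCS, 2018. arXiv:1709.03871.

[14] J. Langford, T. Zhang. The epoch-greedy algorithm for multi-armed bandits with side information. NIPS, 2007.

[15] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: Splitting a single data point. J. Amer. Statist. Assoc., 2025.

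[16] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[17] G. Neu, J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. COLT, 2020.

[18] A. Rakhlin, K. Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. ICML, 2016.

[19] A. Sandroni. The reproducible properties of correct forecasts. Int. J. Game Theory, 2003.

[20] V. Syrgkanis, H. Luo, A. Krishnamurthy, R. Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. NIPS, 2016. arXiv:1606.00313.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[22] S. Vadhan. On learning vs. refutation. COLT, 2017.

[23] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

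## A Supplementary Lemma

**Lemma 1 (restated).** *A $(B,\alpha)$-refuter with error $1/3$ yields, with $O(\log(2/\zeta))$ calls, a $(B',\alpha)$-refuter with error $\zeta$, where $B'=O(B\log^{3/2}(2/\zeta))$.*

*Proof.* Let $s$ be the least odd integer that is at least $18\ln(2/\zeta)$. Make $s$ copies of the list. Independently for each $i$, keep the sign $\sigma_i$ in one uniformly chosen copy, and use fresh uniform signs in the others. Run the refuter on each copy with independent coins, and return the majority answer.

If the input signs are uniform, the $s$ sign vectors are independent and uniform. By Hoeffding's inequality, the majority rejects with probability at most $e^{-s/18}\le\zeta/2$.

Now put $B'=s\big(B+\sqrt{2\ln(2s/\zeta)}\big)$, and suppose that $\pi$ violates $(B',\alpha)$-balance, with $k=k_\pi$. In each copy, the correlation of $\pi$ is a sum of $k$ independent signs whose means add up to $\mathrm{cor}_\pi/s$. With probability at least $1-\zeta/2$, every copy therefore has correlation at least

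$$\mathrm{cor}_\pi/s-\sqrt{2k\ln(2s/\zeta)}>Bk^{1-\alpha}n^{2\alpha-1},$$

where we used $\sqrt k\le k^{1-\alpha}n^{2\alpha-1}$. Given such copies, the calls reject independently, each with probability at least $2/3$. The majority then accepts with probability at most $\zeta/2$. ∎
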